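\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\bm A}\newcommand{\B}{\bm B}\newcommand{\D}{\bm D}
\newcommand{\I}{\bm I}\newcommand{\K}{\bm K}\newcommand{\M}{\bm M}
\newcommand{\N}{\bm N}\newcommand{\Q}{\bm Q}\newcommand{\R}{\bm R}
\newcommand{\W}{\bm W}\newcommand{\Z}{\bm Z}\newcommand{\bP}{\bm P}

\title{A Simple Proof of Spectral Approximation\\ for Random Gegenbauer Features}
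\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Han, Zandieh and Avron that random
Gegenbauer features spectrally approximate every \emph{Generalized Zonal Kernel
(GZK)}. The proof consists of a weighted Cauchy--Schwarz inequality and a
one-step recursion. It cites only the addition theorem for spherical harmonics
and the Golden--Thompson inequality, and it needs no leverage scores, operator
inversion or matrix concentration theorem. The resulting sample bound is
stronger than the original, since it has no explicit dependence on the radial
order of the kernel. We also correct a constant. The original argument gives
the factors $1\pm\eps$, while the original statement has $1/(1\mp\eps)$. We
prove the first form with the original constant for all $\eps<1$. We prove the
second with the original constant for $\eps\le1/8$ and with a larger one for all
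$\eps<1$, and we show that the original constant fails for it at $\eps=9/10$.
\end{abstract}

\section{Introduction}

Learning with a kernel on $n$ points involves an $n\times n$ Gram matrix $\K$,
which is too large to form when $n$ is big. Random features~\cite{RR07} replace
it by a product $\Z^\top\Z$, where $\Z$ has few rows. Han, Zandieh and
Avron~\cite{HZA22} built such features for the Generalized Zonal Kernels, a
family that contains the Gaussian kernel, the analytic dot-product kernels and
the ReLU Neural Tangent Kernel. Their features evaluate Gegenbauer polynomials
along $m$ uniformly random directions.

Their main result, \cite[Theorem~9]{HZA22}, bounds the number of directions
needed for the \emph{spectral approximation}
\begin{equation}\label{eq:recip}
 \frac{\K+\lambda\I}{1+\eps}\preceq \Z^\top\Z+\lambda\I\preceq\frac{\K+\lambda\I}{1-\eps}.
\end{equation}
The inequality reached in their proof, and used in their results on dot-product
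and Gaussian kernels, is the slightly different
\begin{equation}\label{eq:lin}
 (1-\eps)(\K+\lambda\I)\preceq \Z^\top\Z+\lambda\I\preceq(1+\eps)(\K+\lambda\I).
\end{equation}
We take $0<\eps<1$, as the upper bound in \eqref{eq:recip} requires.

The original proof writes the ridge leverage score as a sum of least-squares
problems over a space of vector-valued functions. It constructs a test function
for each problem and estimates its norm and its residual. It then invokes the
intrinsic-dimension matrix Bernstein inequality, which rests on Lieb's concavity
theorem. In this work, we replace all of this by two short computations.

\subsection{Overview of Our Contributions}

\begin{itemize}
\item We bound the features in each direction by one weighted Cauchy--Schwarz
inequality (Lemma~\ref{lem:point}). This replaces the feature operator, the
least-squares characterization and the test functions.

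\item We prove the concentration that is needed by a one-step recursion based on
the Golden--Thompson inequality (Lemma~\ref{lem:conc}).

\item We deduce both \eqref{eq:recip} and \eqref{eq:lin} in
Theorem~\ref{thm:main}, with the radial order $s$ in the sample bound replaced
by $1$. The complete proof is Appendices~\ref{app:point}--\ref{app:main}.

\item We show that the constant printed in \cite{HZA22} cannot give
\eqref{eq:recip} for all $\eps<1$ (Proposition~\ref{prop:false}). As a by-product
of the two lemmas, we also obtain a short proof of projection-cost preservation
(Theorem~\ref{thm:pcp}). Neither result is used in the main proof.
\end{itemize}

\subsection{Related Work}

The closest work is \cite{HZA22}, and we know of no other proof of its theorem.
We keep its idea of treating each degree separately with the weights
$6/(\pi^2(\ell+1)^2)$. The reduction to a sum of normalized random matrices
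follows Avron et al.~\cite{AKM17}. That paper describes the leverage function
both as a minimum and as a maximum. The proof in \cite{HZA22} uses the minimum,
while Lemma~\ref{lem:point} is a vector-valued bound on the maximum. Such
comparisons of point values with an $L^2$ norm are standard in least-squares
sampling~\cite{CDL13}.

Matrix Bernstein inequalities with an intrinsic dimension were proved from
Lieb's theorem in \cite{HKZ12,Min17,Tro15}. Martinez-Taboada and
Ramdas~\cite{MR26} simplified and sharpened them using the potential
$\rho+\Tr(\cosh\M-\I)$. The statement of Lemma~\ref{lem:conc} is essentially a
special case of their Theorem~4.2 and Corollary~5.3, and we use their potential.
They bound its expectation through Lieb's theorem. Our observation is that for
identically distributed summands it satisfies a closed recursion, for which
Golden--Thompson is enough.

Removing one summand at a time by Golden--Thompson is the method of Ahlswede and
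Winter~\cite{AW02}, and Zouzias~\cite{Zou12} combined it with a hyperbolic cosine
potential. Those bounds depend on the ambient dimension. Oliveira~\cite{Oli10}
used Golden--Thompson to get a dimension-free bound for rank-one summands, with
a prefactor that grows with the number of samples.

\section{Preliminaries}

\paragraph{Notations.}
Throughout, $d\ge2$ and $\E_w$ is the average over the uniform distribution on
the unit sphere $\Sph$. We put $\hat x=x/\|x\|$, and let $\hat 0$ be any fixed
unit vector. The Euclidean, Frobenius and operator norms are $\|\cdot\|$,
$\|\cdot\|_F$ and $\|\cdot\|_{\op}$. For $\lambda>0$, the statistical dimension
of $\K\succeq0$ is $s_\lambda=\Tr(\K(\K+\lambda\I)^{-1})$.

\subsection{Gegenbauer Polynomials}

Let $P_d^\ell$ be the Gegenbauer polynomial of degree $\ell$ in dimension $d$,
normalized by $P_d^\ell(1)=1$. Let $\alpha_\ell=\alpha_{\ell,d}$ be the dimension
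of the space of spherical harmonics of degree $\ell$ on $\Sph$. List a real
orthonormal basis of this space as a vector $Y_\ell(w)\in\RR^{\alpha_\ell}$.
Harmonics of different degrees are orthogonal, so the coordinates of
$Y_0,Y_1,\ldots$ together are orthonormal with respect to $\E_w$. The
\emph{addition theorem} \cite[Chapter~2]{AH12} states that
\begin{equation}\label{eq:add}
 \langle Y_\ell(u),Y_\ell(w)\rangle=\alpha_\ell\,P_d^\ell(\langle u,w\rangle)
 \qquad(u,w\in\Sph).
\end{equation}
In particular, $\|Y_\ell(w)\|^2=\alpha_\ell$ and $|P_d^\ell|\le1$ on $[-1,1]$.

\subsection{Trace Inequalities}

For real symmetric matrices $\M$ and $\N$, the \emph{Golden--Thompson
inequality} \cite{Gol65,Tho65} states that
\begin{equation}\label{eq:GT}
 \Tr e^{\M+\N}\le\Tr(e^{\M}e^{\N}).
\end{equation}
It follows from Cauchy--Schwarz and the Lie product formula; see
\cite[Section~5]{Oli10}. We also use that $\Tr(\M\N)\le\Tr(\M\N')$ whenever
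$\M\succeq0$ and $\N\preceq\N'$.

\section{Generalized Zonal Kernels (GZK)}

In this section, we recall the kernels and features of \cite{HZA22}.

\begin{defn}[Generalized zonal kernels]
Functions $h_0,h_1,\ldots:\RR\to\RR^s$ define the GZK of order $s$
\[
 k(x,y)=\sum_{\ell\ge0}\langle h_\ell(\|x\|),h_\ell(\|y\|)\rangle\,
 P_d^\ell(\langle\hat x,\hat y\rangle).
\]
\end{defn}

Fix points $x_1,\ldots,x_n\in\RR^d$ with $k(x_j,x_j)<\infty$, and let
$\K=[k(x_i,x_j)]_{i,j}$.

\begin{defn}[Random Gegenbauer features]
For $w\in\Sph$, let $\Phi_w\in\RR^{n\times s}$ be the matrix whose $j$th row is
\[
 \phi_{x_j}(w)=\sum_{\ell\ge0}\sqrt{\alpha_\ell}\;h_\ell(\|x_j\|)\,
 P_d^\ell(\langle\hat x_j,w\rangle).
\]
For independent uniform $w_1,\ldots,w_m\in\Sph$, put
$\Z=m^{-1/2}[\Phi_{w_1},\ldots,\Phi_{w_m}]^\top\in\RR^{ms\times n}$.
\end{defn}

Thus $\Z^\top\Z=\frac1m\sum_i\Phi_{w_i}\Phi_{w_i}^\top$. For $\lambda>0$, define
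\[
 b_\ell=\frac{\pi^2(\ell+1)^2}{6\lambda}\sum_{j=1}^n\|h_\ell(\|x_j\|)\|^2,\qquad
 L=\sum_{\ell\ge0}\alpha_\ell\min\{b_\ell,1\},\qquad
 U=\sum_{\ell\ge0}\alpha_\ell\min\{b_\ell,s\}.
\]
The hypothesis of \cite[Theorem~9]{HZA22} is that $0<\lambda\le\|\K\|_{\op}$ and
\begin{equation}\label{eq:orig}
 m\ge\frac{8}{3\eps^2}\cdot U\cdot\log\frac{16s_\lambda}{\delta}.
\end{equation}
We work with the smaller quantity $L\le U$. We may assume $L<\infty$, since
otherwise no $m$ satisfies any of the hypotheses.

\section{Spectral Approximation of GZK}

In this section, we show that no direction contributes much to $\Z^\top\Z$, and
that an average of such contributions concentrates.

\subsection{A Pointwise Bound on the Features}

\begin{lemma}[Pointwise bound]\label{lem:point}
The series defining $\Phi_w$ converges uniformly in $w$,
$\E_w[\Phi_w\Phi_w^\top]=\K$, and
\[
 \Phi_w\Phi_w^\top\preceq L\,(\K+\lambda\I)\qquad\text{for every }w\in\Sph .
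\]
\end{lemma}

\noindent{\it Proof Sketch.}
Expand $w\mapsto\Phi_w^\top v$ in spherical harmonics. The squared $L^2$ norms of
its components sum to $v^\top\K v$, and each is also at most a known multiple of
$\|v\|^2$. Use the better estimate in each degree and apply Cauchy--Schwarz. The
full proof is in Appendix~\ref{app:point}.

\medskip\noindent{\bf Remark.}
The lemma bounds the operator norm of the $s\times s$ matrix
$\Phi_w^\top(\K+\lambda\I)^{-1}\Phi_w$. The leverage score of \cite{HZA22} is the
trace of this matrix, which is how $s$ enters $U$.

\subsection{Concentration by a One-step Recursion}

\begin{lemma}[Concentration]\label{lem:conc}
Let $L>0$, and let $\R_1,\ldots,\R_m$ be i.i.d.\ real symmetric matrices with
$0\preceq\R_i\preceq L\I$ and mean $\B\preceq\I$. For every $\eta>0$,
\[
 \Pr\Big[\Big\|\frac1m\sum_{i=1}^m\R_i-\B\Big\|_{\op}\ge\eta\Big]
 \le2\max\{1,\Tr\B\}\,\exp\Big(-\frac{m\eta^2}{(2+2\eta/3)L}\Big).
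\]
\end{lemma}

\noindent{\it Proof Sketch.}
By Golden--Thompson, adding one centered summand to $\M$ raises $\Tr\cosh\M$, on
average, by at most a small multiple of $\Tr(\B\cosh\M)$. This is at most
$\Tr\B+\Tr(\cosh\M-\I)$, which involves no ambient dimension and gives a closed
recursion. The full proof is in Appendix~\ref{app:conc}.

\subsection{Main Theorems}

\begin{theorem}[Spectral approximation of GZK]\label{thm:main}
Let $0<\lambda\le\|\K\|_{\op}$ and $\eps,\delta\in(0,1)$. Put
$C_\eps=2(1+\eps)(1+4\eps/3)$.
\begin{enumerate}
\item[(a)] If $m\ge\frac{8}{3\eps^2}\,L\log\frac{4s_\lambda}{\delta}$, then
\eqref{eq:lin} holds with probability at least $1-\delta$.
\item[(b)] If $m\ge\frac{C_\eps}{\eps^2}\,L\log\frac{4s_\lambda}{\delta}$, then
\eqref{eq:recip} holds with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. Since $L\le U$,
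part~(a) gives, under the original hypothesis \eqref{eq:orig}, the full
conclusion reached by the proof in \cite{HZA22}. Since $C_{1/8}=21/8<8/3$,
part~(b) gives the statement exactly as printed for $\eps\le1/8$. For every
$\eps<1$, it gives that statement with $28/3$ in place of $8/3$.

Some such change is necessary. The original proof passes from \eqref{eq:lin} to
\eqref{eq:recip} with the same $\eps$, although $1-\eps<1/(1+\eps)$, and this step
cannot be repaired.

\begin{prop}[The printed constant fails for large $\eps$]\label{prop:false}
For $\eps=9/10$ there are a GZK, a dataset, $0<\lambda\le\|\K\|_{\op}$,
$\delta\in(0,1)$ and $m$ satisfying \eqref{eq:orig} such that \eqref{eq:recip}
fails with probability greater than $\delta$.
\end{prop}

The example is in Appendix~\ref{app:false}. We do not determine the exact range
of $\eps$ in which the constant $8/3$ suffices for \eqref{eq:recip}.

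The two lemmas also give the companion guarantee of \cite[Theorem~10]{HZA22}.

\begin{theorem}[Projection-cost preservation]\label{thm:pcp}
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\K$, let $1\le r<n$, and
suppose $\lambda=\frac1r\sum_{i>r}\lambda_i>0$. If $\eps,\delta\in(0,1)$ and
\eqref{eq:orig} holds, then with probability at least $1-\delta$, every rank-$r$
orthogonal projection $\bP$ satisfies
\[
 \big|\Tr(\Z^\top\Z-\bP\Z^\top\Z\bP)-\Tr(\K-\bP\K\bP)\big|
 \le6\eps\,\Tr(\K-\bP\K\bP).
\]
\end{theorem}

The proof is in Appendix~\ref{app:pcp}. The statement in \cite{HZA22} has $\eps$
in place of $6\eps$, and we do not claim that constant. For this value of $m$,
the proof there reaches $16\eps$ and then rescales $\eps$.

\section{Application to Popular Kernels}

Dot-product and Gaussian kernels are handled in \cite[Section~5]{HZA22} by
truncating them to a GZK of order $s$ with $h_\ell=0$ for $\ell>q$, and then
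using $U\le s\sum_{\ell\le q}\alpha_\ell$. For the same truncated kernels,
$L\le\sum_{\ell\le q}\alpha_\ell$. Theorem~\ref{thm:main} therefore saves a factor
of $s$ in this bound on the number of directions, with no change to the features.

\section{Conclusion}

We derived the spectral approximation guarantee for random Gegenbauer features
from the addition theorem and the Golden--Thompson inequality. The proof used
the sphere only through an orthonormal system that splits into blocks of
constant pointwise norm. The best constant for the form \eqref{eq:recip} remains
to be determined.

\appendix

\section{Pointwise Bound on the GZK Features}\label{app:point}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Fix $v\in\RR^n$ and define the $s\times\alpha_\ell$ matrices
\[
 \A_\ell=\alpha_\ell^{-1/2}\sum_{j=1}^nv_j\,h_\ell(\|x_j\|)\,Y_\ell(\hat x_j)^\top .
\]
By \eqref{eq:add}, the degree-$\ell$ term of $\Phi_w^\top v$ is $\A_\ell Y_\ell(w)$,
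and
\[
 \sum_\ell\|\A_\ell\|_F^2
 =\sum_\ell\sum_{i,j}v_iv_j\langle h_\ell(\|x_i\|),h_\ell(\|x_j\|)\rangle
 P_d^\ell(\langle\hat x_i,\hat x_j\rangle)=v^\top\K v .
\]
Put $p_\ell=6/(\pi^2(\ell+1)^2)$, so that $\sum_\ell p_\ell=1$. The triangle
inequality and Cauchy--Schwarz give
\[
 \|\A_\ell\|_F^2\le\Big(\sum_j|v_j|\,\|h_\ell(\|x_j\|)\|\Big)^2
 \le b_\ell\,\lambda p_\ell\|v\|^2 .
\]
Whether the minimum below equals $b_\ell$ or $1$, we therefore have
\[
 \|\A_\ell\|_F^2\le\min\{b_\ell,1\}\,\big(\|\A_\ell\|_F^2+\lambda p_\ell\|v\|^2\big).
\]
Since $\|Y_\ell(w)\|=\sqrt{\alpha_\ell}$, Cauchy--Schwarz over $\ell$ yields
\[
 \|\Phi_w^\top v\|^2\le\Big(\sum_\ell\sqrt{\alpha_\ell}\,\|\A_\ell\|_F\Big)^2
 \le L\sum_\ell\big(\|\A_\ell\|_F^2+\lambda p_\ell\|v\|^2\big)
 =L\,v^\top(\K+\lambda\I)v .
\]
This is the claimed bound. It also shows that $\sum_\ell\A_\ell Y_\ell(w)$
converges uniformly in $w$ for every $v$. Orthonormality then gives
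$\E_w\|\Phi_w^\top v\|^2=\sum_\ell\|\A_\ell\|_F^2=v^\top\K v$.
\end{proof}

\section{Concentration via the Golden--Thompson Inequality}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Put $\theta=\eta/(1+\eta/3)<3$, $\gamma=\theta\eta/(2L)$ and
$\rho=\max\{1,\Tr\B\}$. Let $\D_i=(\R_i-\B)/L$. Then $\E\D_i=0$,
$\|\D_i\|_{\op}\le1$ and $\E\D_i^2\preceq\E\R_i^2/L^2\preceq\B/L$. Since
$k!\ge2\cdot3^{k-2}$ for $k\ge2$, every $y\in[-1,1]$ satisfies
\[
 e^{\theta y}\le1+\theta y+\frac{\theta^2y^2}{2(1-\theta/3)}
 =1+\theta y+\frac{\theta\eta}{2}\,y^2 .
\]
Applying this to the eigenvalues of $\pm\D_i$ gives
$\E e^{\pm\theta\D_i}\preceq\I+\gamma\B$.

Fix a symmetric matrix $\M$. By \eqref{eq:GT},
$\E\Tr e^{\pm(\M+\theta\D_i)}\le\Tr\big(e^{\pm\M}(\I+\gamma\B)\big)$. Averaging the
two signs gives
\[
 \E\Tr\cosh(\M+\theta\D_i)\le\Tr\cosh\M+\gamma\Tr(\B\cosh\M).
\]
Define $\Psi(\M)=\rho+\Tr(\cosh\M-\I)$. Since $\cosh\M\succeq\I$ and $\B\preceq\I$,
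\[
 \Tr(\B\cosh\M)=\Tr\B+\Tr\big(\B(\cosh\M-\I)\big)\le\Psi(\M).
\]
The last two displays give the recursion
\[
 \E\,\Psi(\M+\theta\D_i)\le(1+\gamma)\,\Psi(\M).
\]

Let $\M_m=\theta\sum_{i\le m}\D_i$. By independence and $\Psi(0)=\rho$, we get
$\E\Psi(\M_m)\le\rho e^{m\gamma}$. On the event in the lemma,
$\|\M_m\|_{\op}\ge m\theta\eta/L=2m\gamma$. As $\rho\ge1$, this forces
$\Psi(\M_m)\ge\cosh(2m\gamma)\ge e^{2m\gamma}/2$. By Markov's inequality the event
has probability at most $2\rho e^{-m\gamma}$, and
$\gamma=\eta^2/((2+2\eta/3)L)$.
\end{proof}

\section{Spectral Approximation of the Kernel Matrix}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\W=(\K+\lambda\I)^{-1/2}$ and $\R_i=\W\Phi_{w_i}\Phi_{w_i}^\top\W$. By
Lemma~\ref{lem:point}, $0\preceq\R_i\preceq L\I$, and the mean $\B=\W\K\W\preceq\I$
has trace $s_\lambda$. Also
$\frac1m\sum_i\R_i-\B=\W(\Z^\top\Z-\K)\W$. So by Lemma~\ref{lem:conc}, for any
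$\eta>0$,
\begin{equation}\label{eq:err}
 -\eta(\K+\lambda\I)\preceq\Z^\top\Z-\K\preceq\eta(\K+\lambda\I)
\end{equation}
holds except with probability at most
\begin{equation}\label{eq:tail}
 2\max\{1,s_\lambda\}\exp\Big(-\frac{m\eta^2}{(2+2\eta/3)L}\Big).
\end{equation}
Since $\lambda\le\|\K\|_{\op}$, we have $s_\lambda\ge1/2$, so the prefactor is at
most $4s_\lambda$.

For (a), take $\eta=\eps$ and use $2+2\eps/3\le8/3$. For (b), take
$\eta=\eps/(1+\eps)$. Then $1-\eta=1/(1+\eps)$, $1+\eta\le1/(1-\eps)$ and
$(2+2\eta/3)/\eta^2=C_\eps/\eps^2$.
\end{proof}

\section{A Counterexample to the Printed Constant}\label{app:false}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take $d=2$, $n=s=1$, $x_1=(1,0)$ and $\lambda=0.01$. Here $\alpha_0=1$,
$\alpha_\ell=2$ for $\ell\ge1$, and $P_2^\ell(\cos\omega)=\cos\ell\omega$. Put
$N=1001$. Let $h_\ell\equiv\sqrt{\alpha_\ell/N}$ for $\ell\le500$, and $h_\ell\equiv0$
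otherwise. Then $\K=1$, $s_\lambda<1$ and $U\le N$. Consequently \eqref{eq:orig}
holds for $\eps=0.9$ and $\delta=16e^{-0.30375\,m/N}$, and $\delta<1$ for large $m$.

We have $\Z^\top\Z=\frac1m\sum_iF(\omega_i)$, where the $\omega_i$ are uniform on
$[-\pi,\pi]$ and
\[
 F(\omega)=\frac{\sin^2(N\omega/2)}{N\sin^2(\omega/2)},\qquad \E F=1 .
\]
The lower bound in \eqref{eq:recip} fails whenever $\Z^\top\Z<0.52$, because
$0.53<1.01/1.9$. We bound the probability of this event from below by the
standard change of measure from large deviations.

The arc $J=[-\pi/N,\pi/N]$ has probability $1/N$. On it, with $u=N\omega/2$, we
have $F\ge N\sin^2u/u^2\ge N(1-u^2/3)$. Hence $\E[F\mathbf 1_J]\ge1-\pi^2/36$. Put
$c=(1-\frac{2}{3N})^{-1}<1.001$. Let $\nu$ be the probability measure whose
density $g$, relative to the uniform one, is $c/3$ on $J$ and $c$ elsewhere.
Using $\log c\le c-1=2c/(3N)$, we find
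\[
 \E_\nu F\le c\Big(\frac13+\frac{\pi^2}{54}\Big)<0.52,\qquad
 \E_\nu\log g=\log c-\frac{c\log3}{3N}\le\frac{c\,(2-\log3)}{3N}<\frac{0.301}{N}.
\]
Let $G$ be the event that $\frac1m\sum_iF(\omega_i)<0.52$ and
$\sum_i\log g(\omega_i)\le0.301\,m/N$. By the law of large numbers,
$\nu^{\otimes m}(G)\ge1/2$ for large $m$. Under uniform sampling, therefore,
\[
 \Pr[G]=\E_{\nu^{\otimes m}}\Big[\mathbf 1_G\prod_ig(\omega_i)^{-1}\Big]
 \ge\tfrac12e^{-0.301\,m/N},
\]
which exceeds $\delta$ once $m$ is large enough.
\end{proof}

\section{Projection-Cost Preservation}\label{app:pcp}

As in \cite{CMM17,MM20,HZA22}, we combine a spectral bound with one scalar
estimate. Those proofs then treat head, tail and cross terms. We avoid this by
passing to a subspace that contains both the range of $\bP$ and the top
eigenvectors of $\K$.

\begin{proof}[Proof of Theorem~\ref{thm:pcp}]
Write $\bm\Delta=\Z^\top\Z-\K$ and $\cost(\bP)=\Tr((\I-\bP)\K)$. We must show that
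$|\Tr((\I-\bP)\bm\Delta)|\le6\eps\cost(\bP)$. Let $\Q$ project onto the top $r$
eigenvectors of $\K$, so that $r\lambda=\cost(\Q)\le\cost(\bP)$.

We first recover the leverage score bound of \cite{HZA22}. The $i$th coordinates
of the $h_\ell$ define a GZK of order one. Its kernel matrix is $\preceq\K$, and
its feature vector is the $i$th column $z_i$ of $\Phi_w$. Let $L_i$ be its value
of $L$. Lemma~\ref{lem:point} gives $z_i^\top(\K+\lambda\I)^{-1}z_i\le L_i$, and
$\sum_iL_i\le U$ term by term. Hence
$\Tr(\Phi_w^\top(\K+\lambda\I)^{-1}\Phi_w)\le U$.

Since $\lambda_{r+1}+\lambda\le2r\lambda$, we have
$\I-\Q\preceq2r\lambda(\K+\lambda\I)^{-1}$. So the scalar
$\Tr((\I-\Q)\Phi_w\Phi_w^\top)/(2r\lambda)$ lies in $[0,U]$, and its mean is $1/2$.
Apply Lemma~\ref{lem:conc} to this scalar, and use \eqref{eq:tail}, both with
$\eta=\eps$. We obtain \eqref{eq:err} together with
\[
 |\Tr((\I-\Q)\bm\Delta)|\le2\eps r\lambda,
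\]
except with probability $(2\max\{1,s_\lambda\}+2)\,\delta/(16s_\lambda)$. This is at
most $\delta$, because $s_\lambda\ge\Tr\K/(\lambda_1+\lambda)\ge1/2$.

Now let $\bm\Pi$ project onto the sum of the ranges of $\bP$ and $\Q$. Then
$\bm\Pi-\bP$ is an orthogonal projection of rank at most $r$, and
$\bm\Pi-\bP\preceq\I-\bP$. By \eqref{eq:err},
\[
 |\Tr((\bm\Pi-\bP)\bm\Delta)|\le\eps\Tr\big((\bm\Pi-\bP)(\K+\lambda\I)\big)
 \le\eps\,(\cost(\bP)+r\lambda).
\]
The same holds with $\Q$ in place of $\bP$. The identity
$\I-\bP=(\I-\Q)+(\bm\Pi-\bP)-(\bm\Pi-\Q)$ now gives
$|\Tr((\I-\bP)\bm\Delta)|\le\eps(\cost(\bP)+5r\lambda)\le6\eps\cost(\bP)$.
\end{proof}

\end{document}
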